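\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A Single-Path Proof of Representation-Dependent\\ Limits in Causal Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When one covariate enters an honest causal forest through many monotone transformations, the forest may omit, attenuate, or recover the treatment-effect component of another covariate. I give a shorter and more elementary proof of this theorem of \citet{niu2026}, in its full form. The main step is deterministic. Once a path has split near a jump, every later cell around a test point away from the jump lies almost entirely on that point's side. The theorem then reduces to counting candidate draws along one path of one tree, and Bernstein's inequality is the only cited tool. The same argument gives convergence at each point off the jumps.
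\end{abstract}

\section{Introduction}\label{sec:intro}

Consider one applicant to a training program whose effect jumps at an income cutoff and at an age cutoff. A causal tree scores her by sending her down a single path. If the data contain many monotone transformations of income but only one age column, few nodes on that path will sample age. Her score depends on whether any of them does, and on whether the tree then takes the opportunity.

\citet[Theorem~1]{niu2026} determines the large-sample outcome for two uniform covariates. Let \(\omega_n\) be the chance that a node samples the lone column, and let \(H_n\) be the order of the path length. The forest loses that column's treatment-effect component if \(H_n\omega_n\to0\) and recovers it if \(H_n\omega_n\to\infty\). In between, under a condition on path length, it shrinks the component by an explicit factor. I give a simpler proof of all three statements, with the same uniformity and no added assumptions.

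The obstacle is that the first income split misses the cutoff slightly and leaves a sliver on the wrong side. Cells shrink, so the sliver can fill a substantial part of a deep cell, where income again competes with age. The original proof, the only one I know, controls this over the whole tree. It labels cells, sums the mislabeled mass over an antichain of nodes, and bounds a set of exceptional paths by a stopping argument. That set is then carried through a cumulative-hazard calculation on an auxiliary tree in all three regimes.

For a single applicant, the obstacle does not arise. Suppose her income is at distance \(r\) from the cutoff and the sliver has width \(u<r\). An interval that contains her income and meets the sliver has length at least \(r\). The sliver therefore occupies at most a fraction \(u/r\) of every later cell on her path, however deep. As a result, on one event determined before the tree is grown, an unused covariate wins whenever it is sampled, except possibly at the root and at a bounded number of final nodes.

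What remains is coin tossing. The two extreme regimes follow from direct counting bounds, with no auxiliary tree and no separate treatment of small or large \(\omega_n\). The intermediate regime is a squeeze between two powers of \(1-\omega_n\). For sampling error, Bernstein's inequality on a grid replaces the ratio-type empirical process bounds of \citet{gine2006} used in the original proof.

The model and theorem are due to \citet{niu2026}. From that paper I also take the population gain formula, the plan of comparing used with unused coordinates, the product identity \eqref{eq:product}, and the variance bound for averaging trees. Each is derived below. Approximating all cells by a finite family of rectangles follows \citet{wager2015}, and locating a split by maximizing a uniformly accurate criterion is standard \citep[see][]{buhlmann2002}. Counting opportunities along a balanced path appears in \citet{meinshausen2006}, \citet{wager2018}, and \citet{bladt2026}.

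\citet{behr2022} study the first use of each feature along forest paths for step-function signals, and \citet{vuk2025} give a local version at a test point. Both aim to recover interactions and sample a nonvanishing fraction of the columns. \citet{chi2022} and \citet{klusowski2024} bound the risk of feature-subsampled forests from above, whereas the theorem here also identifies the limit when recovery fails.

The setting is recalled in Section~\ref{sec:model} and the theorem in Section~\ref{sec:results}. Section~\ref{sec:path} states the two propositions behind the argument. All results are proved in Appendix~\ref{app:proofs}.

\section{Model Setup}\label{sec:model}

The setting is that of \citet{niu2026}. The covariate law \(P_X\) is uniform on \([0,1]^2\). With \(\psi_j(x)=2\one\{x_j\ge1/2\}-1\), the conditional average treatment effect is \(\tau_a=a_1\psi_1+a_2\psi_2\), where \(a\) belongs to
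\[
\mathcal C_a=\{a\mid\underline a\le a_1<a_2\le\overline a,\ a_2-a_1\ge\Delta_a\}
\]
for constants \(0<\underline a<\overline a\) and \(0<\Delta_a<\overline a-\underline a\). The data are \(n\) independent copies of \((Y,W,X)\), with \(Y=Y(W)\) and
\[
Y(w)=m_0(X)+w\tau_a(X)+U,\qquad \E(U\mid X,W)=0.
\]
Given \(X\), the treatment \(W\in\{0,1\}\) is a fair coin independent of the potential outcomes. Neither \(m_0\) nor the conditional law of \(U\) depends on \(a\). An estimator \(\widehat m_n\) of \(m_a=m_0+\tau_a/2\) has error \(\epsilon_n=\|\widehat m_n-m_a\|_\infty\), and \(\mathcal D\) denotes the data together with this fit. The oracle and fitted scores are
\[
\Gamma_i=4(W_i-1/2)\{Y_i-m_a(X_i)\},\qquad
\widehat\Gamma_i=4(W_i-1/2)\{Y_i-\widehat m_n(X_i)\}.
\]
Since \(\Gamma_i=\tau_a(X_i)+4(W_i-1/2)U_i\), they satisfy
\begin{equation}\label{eq:scores}
\E(\Gamma_i\mid X_i)=\tau_a(X_i),\qquad|\widehat\Gamma_i-\Gamma_i|\le2\epsilon_n.
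\end{equation}

Representation \(h\in\{1,2\}\) has \(M_n=c_n+1\) columns. Of these, \(c_n\ge1\) are strictly monotone transformations of coordinate \(h\), one being the identity. The remaining column is coordinate \(g=3-h\), called the \emph{singleton}.

A tree selects \(s_n\) observations uniformly without replacement and divides them at random, without regard to their values, into a splitting sample and an estimation sample. These two \emph{root samples} each have size at least \(\eta s_n\), for a fixed \(\eta\in(0,1/2)\). Let \(n_C\) count the splitting observations in a set \(C\). Given a minimum size \(k_n\) and a fixed \(\beta\in(0,1/2)\), a split of \(C\) into \(C_L\) and \(C_R\) is \emph{admissible} if \(n_{C_L},n_{C_R}\ge\max\{k_n,\beta n_C\}\). Its gain is
\begin{equation}\label{eq:gain}
\widehat G=\frac{n_{C_L}n_{C_R}}{n_C^2}\{\widehat\mu(C_L)-\widehat\mu(C_R)\}^2,
\end{equation}
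where \(\widehat\mu\) averages the fitted scores of the splitting observations in a set.

Each node draws a number \(Q_{M_n}\in\{1,\ldots,M_n\}\) and then a uniformly random set of that many columns, independently of the data and of earlier draws. Among all admissible threshold splits on these columns, it makes one with the largest gain. It becomes a leaf exactly when none has positive gain. A leaf predicts the average fitted score of its estimation observations, or zero if it has none. Given \(\mathcal D\) and the root samples, a node's transition is a function of its ancestors' states, its observations, and its own random input, and these inputs are independent across nodes. The forest \(\widehat T_{h,n}\) averages \(B_n\) such trees.

A \emph{failure tree} has root samples drawn in the same way, but every transition is conditioned on not splitting on the singleton. Stopping is still allowed. This tree is defined whenever the conditioning events have positive probability.

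\begin{assumption}\label{ass:main}
The following hold uniformly in \(a\in\mathcal C_a\).
\begin{enumerate}
\item[(i)] \textnormal{Bounds and rates.} The outcomes share a fixed bound, \(U\) has a continuous conditional density with bounded support, and \(\epsilon_n=o_p(1)\). Also \(s_n/n\le\bar s\) for a constant \(\bar s<1\), and
\[
k_n\to\infty,\qquad B_n\to\infty,\qquad k_n/s_n\to0,\qquad\log(B_ns_n)/k_n\to0.
\]
\item[(ii)] \textnormal{Dependence between trees.} Given \(\mathcal D\), the trees are identically distributed and fall into independent groups whose sizes share a fixed bound.
\item[(iii)] \textnormal{Continuation.} For a constant \(C_0>4\), the probability tends to one that each column has an admissible split of positive gain at each reached node with \(n_C\ge C_0k_n\). The same is true of failure trees when they are defined.
\end{enumerate}
\end{assumption}

The depth scale, the probability that a node samples a given column, and their product are
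\[
H_n=\log(s_n/k_n)\to\infty,\qquad\omega_n=\E Q_{M_n}/M_n,\qquad\mathcal I_n=H_n\omega_n.
\]

\section{Forest Limits}\label{sec:results}

The intermediate regime requires a condition on path length. When \(\omega_n<1\), the failure tree is defined. Let \(J_{h,n}(x)\) be the number of nodes with \(n_C\ge2k_n\) on its path to \(x\), counting the leaf if it qualifies. Each such node makes one candidate draw. The condition is
\begin{equation}\label{eq:depth}
J_{h,n}(X)/H_n\longrightarrow_p d_h(a)\in(0,\infty),\qquad h=1,2,
\end{equation}
where the probability covers the data, the failure tree, and an independent \(X\sim P_X\).

\begin{theorem}[\citealp{niu2026}]\label{thm:main}
Let Assumption~\ref{ass:main} hold. If \(\mathcal I_n\to0\), then, uniformly in \(a\in\mathcal C_a\),
\[
\max_{h=1,2}\|\widehat T_{h,n}-a_h\psi_h\|_{L^1(P_X)}\longrightarrow_p0.
\]
If \(\mathcal I_n\to\infty\), then, uniformly in \(a\in\mathcal C_a\),
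\[
\max_{h=1,2}\|\widehat T_{h,n}-\tau_a\|_{L^1(P_X)}\longrightarrow_p0.
\]
If \(a\in\mathcal C_a\) is fixed, \(\mathcal I_n\to\kappa\in(0,\infty)\), and \eqref{eq:depth} holds, then
\[
\max_{h=1,2}\bigl\|\widehat T_{h,n}-a_h\psi_h-\{1-e^{-\kappa d_h(a)}\}a_{3-h}\psi_{3-h}\bigr\|_{L^1(P_X)}\longrightarrow_p0.
\]
\end{theorem}

Apart from \eqref{eq:depth}, the proof asks only one thing of the test point's law. The distance to the jumps,
\[
r(x)=\min_{j=1,2}|x_j-1/2|,
\]
must be positive almost surely. This gives an extension at no extra cost.

\begin{corollary}[Other test distributions]\label{cor:point}
Let \(\nu\) be a fixed probability measure on \([0,1]^2\) with \(\nu\{r=0\}=0\). Theorem~\ref{thm:main} remains true with \(\nu\) in place of \(P_X\) in the norms and as the law of the test point in \eqref{eq:depth}. In particular, the first two limits hold at every \(x\) with \(r(x)>0\), and the third holds at every such \(x\) that satisfies \eqref{eq:depth}.
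\end{corollary}

Several hypotheses are retained only to match the original statement. The proof does not use the density of \(U\), the bound \(\bar s\), the rate \(\log B_n/k_n\to0\), or continuation for failure trees. Of the restrictions on \(a\), it uses only \(\underline a\le|a_j|\le\overline a\).

\section{Splits Along One Path}\label{sec:path}

From now on I drop the subscript \(n\) from \(s,k,B,H,\omega\) and take \(n\) large. Except in the intermediate regime, \(a\in\mathcal C_a\) may vary arbitrarily with \(n\). This accounts for uniformity, since uniform convergence is the same as convergence along every sequence of parameters.

A threshold on a strictly monotone transformation of coordinate \(j\) is a threshold on coordinate \(j\). Every node is therefore a rectangle, meaning a product of two intervals with or without their endpoints. Coordinate \(j\) is \emph{offered} at a node if one of its columns is drawn, and \emph{used} if the node splits on it. Gain and admissibility depend only on how the splitting observations are partitioned, so an offer of \(j\) enters every admissible split on \(j\) into the comparison.

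Call a rectangle \(C\) \emph{large} if \(n_C\ge C_0k\). Write \(|C|\) for its area and \(\mu(C)=\E\{\tau_a(X)\mid X\in C\}\). The population gain \(G\) of a split is \eqref{eq:gain} with areas in place of counts and \(\mu\) in place of \(\widehat\mu\). The root samples are \emph{\(\delta\)-accurate} if every rectangle \(C\) with \(n_C\ge k\) has positive area and the following properties.
\begin{enumerate}
\item[(A)] It contains estimation observations, and their mean fitted score is within \(\delta\) of \(\mu(C)\).
\item[(B)] Each of its admissible splits has \(|\widehat G-G|\le\delta\).
\item[(C)] If it is large, bisecting either of its sides is an admissible split.
\end{enumerate}

\begin{proposition}[Accuracy]\label{prop:accuracy}
Under Assumption~\ref{ass:main}(i), there are constants \(\delta_n\to0\) such that a given tree's root samples are \(\delta_n\)-accurate with probability tending to one.
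\end{proposition}

Accuracy makes no reference to the columns or the candidate draws. The next statement is deterministic and holds for every outcome of those draws.

\begin{proposition}[One path]\label{prop:path}
Suppose that the root samples are \(\delta\)-accurate, that \(r(x)>0\), and that \(\gamma=\delta/\{\underline a^2r(x)\}\) satisfies
\begin{equation}\label{eq:margin}
4\overline a^2\gamma+\delta<\underline a^2-\delta.
\end{equation}
Then the following hold along the path to \(x\).
\begin{enumerate}
\item[(i)] After coordinate \(j\) is used at a large node, \(\psi_j\) equals \(\psi_j(x)\) on all but a fraction \(\gamma\) of the area of each later node.
\item[(ii)] At a large node other than the root, an offered coordinate that has not yet been used is used.
\end{enumerate}
\end{proposition}

By part (i), one split at a large node is enough to learn a component at \(x\). By part (ii), one offer below the root is enough to obtain that split.

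\section{Conclusion}\label{sec:conclusion}

Away from the jumps, a tree learns the singleton's component essentially when its path samples the singleton at least once. A path with \(J\) draws misses that column with probability about \((1-\omega)^J\), and the three forest limits correspond to the three possible behaviors of this quantity. Fixing the test point makes the reduction rigorous with a comparison of two interval lengths, and it yields pointwise limits as well.

\appendix

\section{Proofs}\label{app:proofs}

The proofs appear in the order of the statements. Those of the two propositions use no other result of this paper.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix \(h\). Draw \(X\sim P_X\) independently of everything else, follow its path in the first tree, and let \(T\) be the prediction at its leaf. Let \(\mathcal F\) be generated by \(\mathcal D\), \(X\), and this tree's root samples. Take \(\delta_n\) from Proposition~\ref{prop:accuracy}, and let \(\Omega\in\mathcal F\) be the event that the hypotheses of Proposition~\ref{prop:path} hold with \(\delta=\delta_n\) and \(x=X\). Since \(r(X)>0\) almost surely, \(\gamma\to0\) almost surely and \(\Prb(\Omega)\to1\).

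\medskip\noindent\emph{Counting offers.}
The root count lies in \([\eta s,s]\), each split multiplies the count by a factor in \([\beta,1-\beta]\), and no count falls below \(k\). Hence there is a constant \(K\) such that every path has at most \(KH\) nodes, at most \(K\) of them are not large, and those of depth at most \(L=\lfloor H/K\rfloor\) are large. By Assumption~\ref{ass:main}(iii), the path to \(X\) reaches depth \(L\) with probability tending to one.

Let \(A_j\) be the event that this path uses \(j\) at a large node, and \(N\) the event that it never uses \(g\). Given \(\mathcal F\) and the path so far, a node offers \(g\) with probability \(\omega\), and \(h\) with probability at least \(c_n/M_n\ge1/2\). On \(\Omega\), an offer of \(j\) at any of the depths \(1,\ldots,L\) implies \(A_j\), by Proposition~\ref{prop:path}(ii). Thus
\begin{equation}\label{eq:early}
\Prb(A_h^c)\le2^{-L}+o(1),\qquad\Prb(A_g^c)\le(1-\omega)^L+o(1).
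\end{equation}
Conversely, a use requires an offer. Union bounds over all nodes of the path, and over those that are not large, give
\begin{equation}\label{eq:union}
\Prb(N^c)\le KH\omega,\qquad\Prb(N^c\cap A_g^c)\le K\omega.
\end{equation}

It follows that \(\Prb(A_h)\to1\) and \(\Prb(A_g\cup N)\to1\). The latter comes from \eqref{eq:early} if \(\mathcal I_n\to\infty\), and from \eqref{eq:union} in the other two regimes, where \(\omega=\mathcal I_n/H\to0\). On \(\Omega\cap A_j\), the population mean of \(\psi_j\) over the leaf is within \(2\gamma\) of \(\psi_j(X)\), by Proposition~\ref{prop:path}(i). On \(N\), the leaf's side in coordinate \(g\) is \([0,1]\), so the mean of \(\psi_g\) is zero. Property (A) now gives
\begin{equation}\label{eq:tree}
T=a_h\psi_h(X)+(1-\one_N)\,a_g\psi_g(X)+R,\qquad R\longrightarrow_p0.
\end{equation}

\medskip\noindent\emph{The chance of missing the singleton.}
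Put \(q=1\), \(q=0\), and \(q=e^{-\kappa d_h(a)}\) in the three regimes, respectively. I claim that
\begin{equation}\label{eq:miss}
\Prb(N\mid\mathcal F)\longrightarrow_p q.
\end{equation}
If \(\mathcal I_n\to0\), this follows from \eqref{eq:union}. If \(\mathcal I_n\to\infty\), it follows from \eqref{eq:early}, because \(N\subset A_g^c\).

In the third regime, grow a failure tree from the same root samples and write \(J=J_{h,n}(X)\). Let \(\rho_\ell\) be the probability that the ordinary transition would use \(g\) at the \(\ell\)-th node of its path to \(X\). The ordinary transition law, restricted to outcomes that do not use \(g\), is by definition \(1-\rho_\ell\) times the failure transition law. Transitions do not depend on other branches, and nodes with \(n_C<2k\) cannot split. Multiplying along the path therefore gives
\begin{equation}\label{eq:product}
\Prb(N\mid\mathcal F)=\E\Bigl[\,\prod_{\ell=1}^{J}(1-\rho_\ell)\Bigm|\mathcal F\Bigr].
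\end{equation}
Always \(\rho_\ell\le\omega\). A failure path is a possible ordinary path, so on \(\Omega\) Proposition~\ref{prop:path}(ii) gives \(\rho_\ell=\omega\) except at the root and at most \(K\) other nodes. On \(\Omega\), the product thus lies between \((1-\omega)^J\) and \((1-\omega)^{J-K-1}\). Both bounds tend to \(q\) in probability, since \(\omega\to0\) and \(\omega J=\mathcal I_nJ/H\to_p\kappa d_h(a)\). The product takes values in \([0,1]\), so \eqref{eq:miss} follows.

\medskip\noindent\emph{Averaging.}
Let \(f=a_h\psi_h+(1-q)a_g\psi_g\) and \(\chi=\one\{\epsilon_n\le1\}\), which is determined by \(\mathcal D\). When \(\chi=1\), all tree predictions are bounded by a constant. Given \((\mathcal D,X)\), Assumption~\ref{ass:main}(ii) then shows that \(\widehat T_{h,n}(X)\) has mean \(\E(T\mid\mathcal D,X)\) and variance \(O(1/B)\). By Jensen's inequality and \eqref{eq:tree},
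\begin{align*}
\E\bigl[\chi\|\widehat T_{h,n}-f\|_{L^1(P_X)}\bigr]
&\le O(B^{-1/2})+\E\bigl[\chi\,|\E(T\mid\mathcal F)-f(X)|\bigr]\\
&\le O(B^{-1/2})+\E\bigl[\chi|R|\bigr]+\overline a\,\E\bigl|\Prb(N\mid\mathcal F)-q\bigr|.
\end{align*}
The last two terms vanish by \eqref{eq:tree}, \eqref{eq:miss}, and bounded convergence. As \(\Prb(\chi=1)\to1\), Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
Draw the test point from \(\nu\) in the preceding proof. For the last statement, take \(\nu\) to be the point mass at \(x\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accuracy}]
Bernstein's inequality \citep[Chapter~2]{boucheron2013} states that a sum \(S\) of independent \([0,1]\)-valued variables with \(\Var S\le v\) satisfies
\[
\Prb(|S-\E S|>y)\le2\exp\{-y^2/(2v+2y/3)\},\qquad y>0.
\]
Condition on the index sets of the root samples, which leaves the observations i.i.d., and let \(I\) be either set. Let \(\overline\Gamma\) be a fixed bound on \(|\Gamma_i|\). For either \(Z_i=1\) or \(Z_i=(\Gamma_i+\overline\Gamma)/(2\overline\Gamma)\), put \(S(C)=\sum_{i\in I}Z_i\one\{X_i\in C\}\). Set \(\lambda=(15\log s/k)^{1/2}\), which tends to zero. For a fixed rectangle \(C\), taking \(v=s|C|+k\) and \(y=\lambda v\) gives
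\[
\Prb\{|S(C)-\E S(C)|>\lambda(s|C|+k)\}\le2e^{-\lambda^2k/3}=2s^{-5}.
\]

Partition \([0,1]^2\) into \(s^2\) equal squares. At most \(s^4\) nonempty rectangles are unions of these squares. With probability at least \(1-8/s\), none of them has such a deviation for any of the four choices of \((I,Z)\). Work on this event. Any rectangle lies between two grid rectangles, the inner one possibly empty, whose areas differ by at most \(4/s\). Their values of \(\E S\) differ by at most \(4\), and \(S\) is monotone under inclusion. Hence every rectangle satisfies
\begin{equation}\label{eq:all}
|S(C)-\E S(C)|\le\lambda(s|C|+k)+8.
\end{equation}

Suppose \(n_C\ge k\). Applied to the splitting count, \eqref{eq:all} forces \(s|C|\ge k/2\). Dividing \eqref{eq:all} by \(|I||C|\ge\eta s|C|\) then gives, for all four choices,
\[
\left|\frac{S(C)}{|I||C|}-\E(Z_i\mid X_i\in C)\right|\le\frac{3\lambda+16/k}{\eta}\longrightarrow0.
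\]
So each root sample has \(\{1+o(1)\}|I||C|\) observations in \(C\), and by \eqref{eq:scores} their mean fitted score is within \(2\epsilon_n+o(1)\) of \(\mu(C)\). The \(o(1)\) terms have deterministic bounds that do not depend on \(C\).

These estimates apply to \(C\) and to both children of any admissible split. Since \(\mu\) is bounded and \(\epsilon_n=o_p(1)\), properties (A) and (B) hold with probability tending to one if \(\delta_n\to0\) slowly enough. For (C), the fuller half of a large rectangle has at least \(k\) splitting observations, so its share of \(n_C\) is \(1/2+o(1)\). The other share is then also \(1/2+o(1)\), and both exceed \(\max\{\beta,1/C_0\}\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The two coordinates are independent within a rectangle. A split on \(j\) therefore leaves the mean of \(\psi_{3-j}\) unchanged, and its population gain is \(a_j^2\) times the between-children variance of \(\psi_j\). In particular,
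\begin{equation}\label{eq:variance}
G\le a_j^2\Var\{\psi_j(X)\mid X\in C\}.
\end{equation}
If \(j\) has not yet been used, its side is \([0,1]\). A threshold \(t\le1/2\) gives child means \(-1\) and \(t/(1-t)\) for \(\psi_j\), so \(G=a_j^2t/(1-t)\). By symmetry, any threshold at distance \(u\) from \(1/2\) has
\begin{equation}\label{eq:shape}
G=a_j^2\,\frac{1-2u}{1+2u}\le a_j^2(1-2u).
\end{equation}
By (C) and (B), at a large node the split of an unused coordinate \(j\) at \(1/2\) is thus admissible and has \(\widehat G\ge a_j^2-\delta\).

(i) Counts decrease along the path, so the first use of \(j\) is also at a large node. Let its threshold be at distance \(u\) from \(1/2\). This split gains at least as much as the split at \(1/2\), so (B) and \eqref{eq:shape} give \(a_j^2(1-2u)+\delta\ge a_j^2-\delta\). Since \eqref{eq:margin} implies \(\gamma<1\),
\[
u\le\delta/\underline a^2=\gamma\,r(x)<r(x).
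\]
Suppose \(x_j<1/2\), the other case being symmetric. Then \(x_j\) is below the threshold, so the \(j\)-th side of each later node is an interval in \([0,1/2+u]\) that contains \(x_j\). The part of it on which \(\psi_j\ne\psi_j(x)\) has length at most \(u\). If that part is nonempty, the interval contains \([x_j,1/2]\) and has length at least \(r(x)\). The fraction in question is therefore at most \(u/r(x)\le\gamma\).

(ii) Let \(j\) be offered and not yet used at a large node other than the root. The root, which is also large, must have used \(3-j\). By (i), the variance of \(\psi_{3-j}\) in the current node is at most \(4\gamma\). By \eqref{eq:variance} and (B), every admissible split on \(3-j\) has \(\widehat G\le4\overline a^2\gamma+\delta\). The split of \(j\) at \(1/2\) is admissible and has \(\widehat G\ge\underline a^2-\delta\), which is positive and strictly larger by \eqref{eq:margin}. The node therefore splits on \(j\).
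\end{proof}

\end{document}
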